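\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LPN}{\mathsf{LPN}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\I}{\mathrm{i}}
\DeclareMathOperator{\codim}{codim}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The price of efficient online learning of quantum processes\\ under low-noise LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raza, Caro, Eisert and Khatri showed that small quantum circuits and Pauli channels can be online learned with few mistakes if time is unlimited. They asked whether Clifford circuits, shallow circuits or matrix product operators can be learned efficiently. For $n$-qubit Clifford circuits, stabilizer tests and any fixed accuracy $\varepsilon<1/4$, we give an improper polynomial-time learner that makes $O(n^{2\log_2(1/\varepsilon)+4})$ mistakes. We prove that no polynomial-time learner achieves an exponent below $2\log_2(1/\varepsilon)-4$, although $O(n^2)$ mistakes suffice with unlimited time. The lower bound assumes that learning parity with noise (LPN) in dimension $\lambda$ is hard at noise rate $\lambda^{-\gamma}$ for every $\gamma<1$. For processes with a fixed number $\tau$ of time steps, both exponents are multiplied by $\tau$. Assuming hardness for just one $\gamma>0$, we also show that efficient learners have no polynomial mistake bound, at any fixed $\varepsilon<1/2$, for the eigenvalues of a Pauli channel or for one layer of single-qubit gates under stabilizer tests. All lower bounds apply to improper learners that receive exact feedback.
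\end{abstract}

\section{Introduction}

Much of quantum learning theory replaces tomography by prediction: the learner only has to estimate the probabilities with which a device passes certain tests. In the online version of this task, an adversary presents the tests one at a time, and the learner pays for each inaccurate prediction~\cite{Lit88}. At fixed accuracy, $O(n)$ mistakes suffice for any $n$-qubit state~\cite{ACH+}. Raza, Caro, Eisert and Khatri~\cite{RCEK} developed the theory for processes. They obtained mistake bounds of $O(G\log(Gn)/\varepsilon^2)$ for circuits with $G$ gates and $O(n/\varepsilon^2)$ for Pauli channels.

Their learners are not efficient, and they identified two obstacles. First, a general test has an exponentially long description, which a learner of Pauli channels has no time to read. Second, circuits with $n\,\mathrm{polylog}(n)$ gates compute pseudorandom functions if \textsf{RingLWE} is hard. Neither obstacle concerns simple processes probed by tests with short descriptions. Accordingly, the first open problem of Ref.~\cite{RCEK} names three candidates for efficient online learning: Clifford circuits, shallow circuits, and matrix product operators of low bond dimension.

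We prove lower bounds for all three candidates, and for Pauli channels with short tests, assuming that learning parity with noise (LPN) is hard at low noise rates. For Clifford circuits the answer is quantitative. Efficient learning is possible at every fixed accuracy, but asymptotically each additional bit of accuracy costs a factor of $n^2$ in mistakes.

\subsection{Statement of the problem}

Let $f_{\cN}(E)$ be the probability that a process $\cN$ passes a test $E$. An unknown $n$-qubit process $\cN$ is chosen from a known class. In round $t$, the learner receives a description of a test $E_t$ and outputs a prediction $\hat b_t$. It then receives feedback $b_t$ with $|b_t-f_{\cN}(E_t)|\le\varepsilon/3$. The round is a \emph{mistake} if $|\hat b_t-b_t|>\varepsilon$. Feedback is \emph{exact} if $b_t=f_{\cN}(E_t)$.

This is the realizable model of Ref.~\cite{RCEK}, except that we allow \emph{improper} learners, whose predictions need not come from a process in the class. A learner is \emph{efficient} if its time per round is polynomial in $n$ and in the length of the transcript so far. Throughout, $\varepsilon$ is a fixed positive rational number, and the degree of this polynomial may depend on it. Logarithms are to base two.

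We use two kinds of tests. A \emph{stabilizer test} prepares a stabilizer state, possibly with a reference system, and measures a stabilizer projector. An \emph{eigenvalue test} prepares a $+1$ eigenstate of a Pauli operator $P$ and measures $P$. For a Pauli channel, its passing probability is determined by the $2n$-bit label of $P$.

We write $\LPN_\gamma$ for the assumption that LPN in dimension $\lambda$ with noise rate $\lambda^{-\gamma}$ cannot be solved in polynomial time (Definition~\ref{def:lpn}).

\subsection{Overview of the main results}

Table~\ref{tab} summarizes our results. The first determines the mistake exponent of efficient learners of Clifford circuits up to an additive constant.

\begin{theorem}[Clifford circuits---informal]\label{thm:A}
Fix $\varepsilon<1/4$. Under stabilizer tests, $n$-qubit Clifford circuits have an efficient improper learner with mistake bound $O(n^{2\log(1/\varepsilon)+4})$. If $\LPN_\gamma$ holds for every $\gamma\in(0,1)$, then no efficient learner has mistake bound $O(n^\alpha)$ with $\alpha<2\log(1/\varepsilon)-4$, even with exact feedback.
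\end{theorem}

The hard circuits consist of $O(n)$ CNOT gates. The bound of Ref.~\cite{RCEK} for them is therefore $O(n\log n)$.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|c|c|}
\hline
Processes & Tests & Unlimited time & Polynomial time\\
\hline\hline
Clifford circuits & stabilizer & $O(n^2)$ & exponent $2\log(1/\varepsilon)\pm4$\\
$\tau$-step Clifford processes & stabilizer & $O(\tau n^2)$ & exponent $2\tau\log(1/\varepsilon)\pm4\tau$\\
Pauli channels & eigenvalue & $O(n)$ \cite{RCEK} & no polynomial bound\\
One layer of single-qubit gates & stabilizer & $O(n\log n)$ \cite{RCEK} & no polynomial bound\\
\hline
\end{tabular}
\caption{\textbf{Mistake bounds for fixed $\varepsilon<1/4$ and fixed $\tau$.} Upper bounds are unconditional. The first two lower bounds assume $\LPN_\gamma$ for every $\gamma\in(0,1)$, and the last two assume it for some $\gamma\in(0,1)$.}\label{tab}
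\end{table}

For Pauli channels, the computational lower bound of Ref.~\cite{RCEK} is unconditional, but it rests on tests with $4^n$ entries. We show that the problem remains hard when a test takes $2n$ bits to write down.

\begin{theorem}[Pauli channels---informal]\label{thm:B}
Fix $\varepsilon<1/2$ and assume $\LPN_\gamma$ for some $\gamma\in(0,1)$. No efficient learner of Pauli channels under eigenvalue tests has a polynomial mistake bound, even with exact feedback.
\end{theorem}

The other two candidates are already hard at depth one and bond dimension one.

\begin{theorem}[One layer of single-qubit gates---informal]\label{thm:C}
Fix $\varepsilon<1/2$ and assume $\LPN_\gamma$ for some $\gamma\in(0,1)$. No efficient learner of the unitaries $\bigotimes_{i=1}^n\mathrm{diag}(1,e^{\I\vartheta_i})$ under stabilizer tests has a polynomial mistake bound, even with exact feedback.
\end{theorem}

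In all our hard instances, passing probabilities are easy to compute once the process is known. The hardness is thus not that of simulating quantum circuits.

\subsection{Extensions of our results}

\paragraph{Multi-time processes.} A test may interact with a process over $\tau$ steps and apply Clifford operations in between. With unlimited time, the mistake bound is then $O(\tau n^2)$. For efficient learners, $\tau$ moves into the exponent.

\begin{theorem}[Multi-time Clifford processes---informal]\label{thm:D}
For every fixed $\tau$, Theorem~\ref{thm:A} holds for $\tau$-step Clifford processes, under the same assumption, with both exponents multiplied by $\tau$. The lower bound holds even if the same circuit is applied at every step.
\end{theorem}

\paragraph{An exact exponent.} The additive gap closes for CNOT processes and CNOT tests, which use only CNOT and $X$ gates on inputs $\ket0$ and $\ket+$.

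\begin{theorem}[CNOT processes---informal]\label{thm:E}
Fix $\tau,r\ge1$ and $\varepsilon<2^{-r-1}$, and assume $\LPN_\gamma$ for every $\gamma\in(0,1)$. For $\tau$-step CNOT processes under CNOT tests that measure at most $r$ qubits, an efficient learner with mistake bound $O(n^\alpha)$ exists if and only if $\alpha\ge2\tau r$.
\end{theorem}

\subsection{Related work}

\paragraph{Online learning of quantum objects.} Bansal et al.~\cite{BGG+} proved regret bounds for many types of quantum objects, and Bansal and Liu~\cite{BL} studied states under structured measurements. Wang~\cite{Wang} obtained tight mistake bounds for multi-time processes with fixed memory. These bounds are information-theoretic.

\paragraph{Learning stabilizer states and Clifford circuits.} Clifford circuits are easy to learn from experiments of the learner's choice~\cite{Low}. Rocchetto~\cite{Roc} showed that stabilizer states are efficiently PAC learnable from single Pauli measurements. Gollakota and Liang~\cite{GL} showed that label noise makes this task LPN-hard. The closest result to Theorem~\ref{thm:A} is due to Liang~\cite{Liang}: efficient \emph{proper} PAC learning of Clifford circuits from single Pauli measurements, to inverse-polynomial error, implies $\mathsf{RP}=\mathsf{NP}$. Our tests measure several commuting Paulis, and our lower bound covers improper learners at constant accuracy.

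\paragraph{Learning phases.} A GHZ probe of a layer of phase gates measures the cosine of a linear form in the angles. Song, Zadik and Bruna~\cite{SZB} proved lattice-based hardness of learning such cosines on Gaussian inputs with noisy labels, and gave an efficient algorithm for exponentially small noise. Theorem~\ref{thm:C} needs no label noise. Li, He and Yang~\cite{LHY} proved lattice-based hardness of a different task, phase estimation from the outcomes of an IQP experiment.

\paragraph{Computational sample complexity.} Classical classes for which efficient learners need polynomially more data appear in Refs.~\cite{DGR,Ser,DLS}. Connections between LPN and learning subspaces of $\F^n$ appear in Ref.~\cite{CDV}.

\subsection{Techniques and proof overview}

\paragraph{Nested polynomial equations.} A Clifford process passes a stabilizer test with probability $0$ or $2^{-j}$. We arrange the cases in a chain with values $1,0,\frac12,0,\frac14,\dots$, and show that every initial segment is cut out by low-degree equations in the unknown tableau. The main point is to capture the signs of Pauli operators at only an additive cost in degree. The learner then combines linearization, as used by Arora and Ge~\cite{AG}, with the nested closure idea of Helmbold, Sloan and Warmuth~\cite{HSW}.

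\paragraph{Tests that decrypt.} As in Refs.~\cite{KV,KS}, we make the unknown concept a decryption function, here for the secret-key LPN cryptosystem~\cite{GRS}. A test contains constantly many encryptions of one bit. If its passing probability is unaffected by fewer than $h$ decryption errors, then a reduction can label almost $\lambda^{\gamma h}$ tests correctly without the key. We construct a CNOT circuit that checks one ciphertext in its input state and another in its measurement. This gives $h=2\tau r$ at passing probability $2^{-r}$, which matches the growth of the upper bound.

\paragraph{Flat functions of small Fourier norm.} For Theorems~\ref{thm:B} and~\ref{thm:C}, we need $h$ to be arbitrarily large while the gap in passing probability stays close to one. We construct a function that equals $+1$ and $-1$ exactly on two opposite Hamming balls and has Fourier $\ell_1$-norm close to one. We then realize it through a Pauli eigenvalue and through an amplitude of a layer of phase gates.

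\subsection{Directions for future work}

We do not determine the additive constant in Theorem~\ref{thm:A}, and we do not know whether Theorem~\ref{thm:E} extends to the full Clifford group. Theorem~\ref{thm:C} uses entangled tests and says nothing about product tests. It would also be interesting to base lower bounds with exact feedback on LPN at a constant noise rate.

\section{Preliminaries}

\subsection{Clifford processes and stabilizer tests}

A \emph{$\tau$-step Clifford process} is a tuple $\cN=(C_1,\dots,C_\tau)$ of $n$-qubit Clifford unitaries. A \emph{stabilizer test} $E$ consists of Clifford circuits $D_0,\dots,D_\tau$ on $m\ge n$ qubits and a number $k\le m$. Let each $C_t$ act on the first $n$ qubits, and put
\begin{equation}
U=D_\tau C_\tau D_{\tau-1}\cdots D_1C_1D_0 .
\end{equation}
Then $f_{\cN}(E)$ is the probability that measuring the first $k$ qubits of $U\ket{0^m}$ gives $0^k$. A process with inaccessible memory qubits is the special case in which the tests never touch those qubits.

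In a \emph{CNOT process}, each $C_t$ consists of CNOT and $X$ gates. In a \emph{CNOT test}, the same holds for each $D_t$, except that $D_0$ may begin with a layer of Hadamard gates.

\subsection{Basics of online learning}

A randomized learner has \emph{mistake bound} $M$ if, for every process in the class and every fixed sequence of tests and admissible feedback, it makes at most $M$ mistakes with probability at least $2/3$. Our lower bounds hold for this weak notion. Our learners are deterministic, so their guarantees also hold against adaptive adversaries.

There are $2^{O(\tau n^2)}$ Clifford processes. The halving learner~\cite{Lit88} predicts the median passing probability among those consistent with the feedback so far. A mistake eliminates at least half of them, so it makes $O(\tau n^2)$ mistakes. This learner runs in polynomial space. An unconditional version of our Clifford lower bound would therefore separate $\mathsf P$ from $\mathsf{PSPACE}$.

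\subsection{Learning parity with noise}

\begin{definition}[Low-noise LPN]\label{def:lpn}
Let $\gamma\in(0,1)$, and draw $s'\in\F^\lambda$ uniformly. An \emph{LPN sample} is a pair $(a,\ip{a}{s'}+e)$, where $a\in\F^\lambda$ is uniform and $e$ is an independent bit with $\Pr[e=1]=\lambda^{-\gamma}$. The assumption $\LPN_\gamma$ states that no probabilistic $\mathrm{poly}(\lambda)$-time algorithm distinguishes a source of independent LPN samples with common secret $s'$ from a source of uniform elements of $\F^{\lambda+1}$, with advantage at least $1/3$ for all large $\lambda$.
\end{definition}

The assumption becomes stronger as $\gamma$ grows. Noise rates of order $\lambda^{-1/2}$ underlie Alekhnovich's cryptosystem~\cite{Ale}. For fixed $\gamma<1$, the best known attacks take time roughly $\exp(\lambda^{1-\gamma})$. See Ref.~\cite{AGN+} for recent work on worst-case hardness at such rates.

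\section{Online learning upper bounds}

\subsection{Learning nested linear conditions}

\begin{lemma}[Nested closure]\label{lem:closure}
Let $\Lambda$ be a constant and $d=\mathrm{poly}(n)$. Suppose that every pair $(\cN,E)$ has a \emph{level} $\ell\in\{0,\dots,\Lambda\}$, and that the following conditions hold.
\begin{enumerate}
\item There are known numbers $p_0,\dots,p_\Lambda$ with $|f_{\cN}(E)-p_\ell|\le2\varepsilon/3$.
\item For each $j<\Lambda$, there are subspaces $V_j(E),S_j(\cN)\subseteq\F^d$ such that $\ell\le j$ if and only if $V_j(E)\subseteq S_j(\cN)$.
\item A spanning set of $V_j(E)$ can be computed from $E$ in polynomial time.
\end{enumerate}
Then an efficient deterministic learner makes at most $\Lambda d$ mistakes.
\end{lemma}

\begin{proof}
The learner stores subspaces $W_j\subseteq S_j(\cN)$ for $j<\Lambda$, initially zero. Given $E$, it finds the least $j$ with $V_j(E)\subseteq W_j$, taking $j=\Lambda$ if there is none. It predicts $p_j$.

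By condition 2, we have $\ell\le j$. If the round is a mistake, then condition 1 gives $\ell\ne j$. Hence $j\ge1$ and $V_{j-1}(E)\subseteq S_{j-1}(\cN)$. The learner replaces $W_{j-1}$ by $W_{j-1}+V_{j-1}(E)$. This preserves the invariant, and it increases the dimension because $j$ was minimal. The sum of the dimensions never exceeds $\Lambda d$, and all steps can be done by Gaussian elimination.
\end{proof}

\subsection{Mistake bound for Clifford processes}

We use the standard description of Clifford unitaries by linear and quadratic maps~\cite{DD}. Every element of the $m$-qubit Pauli group is uniquely of the form
\[
P(u,\sigma)=(-1)^\sigma\,\I^aX^xZ^z,\qquad u=(a,x,z)\in\F^{2m+1},\quad\sigma\in\F ,
\]
and the multiplication rule is
\begin{equation}\label{eq:mult}
P(u,\sigma)P(u',\sigma')=P\big(u+u',\ \sigma+\sigma'+aa'+\ip{z}{x'}\big).
\end{equation}
Write $P(u,0)$ as an ordered product of the generators $\I,X_i,Z_i$, and conjugate each factor by a Clifford unitary $C$. By \eqref{eq:mult},
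\begin{equation}\label{eq:conj}
C^\dagger P(u,\sigma)C=P\big(Au,\ \sigma+Q(u)\big),
\end{equation}
where $A$ is linear and $Q$ has degree at most two. If $C$ acts on only $n$ qubits, then $A$ and $Q$ involve only $a$ and the $2n$ coordinates of those qubits, and the other coordinates are unchanged. A process is thus described by a vector $\theta$ of $O(\tau n^2)$ bits, the coefficients of its $\tau$ pairs $(A,Q)$.

Fix a test. For $v\in\F^k$, let $Z^v$ act on the measured qubits, and define
\begin{equation}
g(v)=U^\dagger Z^vU=(-1)^{\sigma(v)}\,\I^{a(v)}X^{x(v)}Z^{z(v)} .
\end{equation}

\begin{lemma}[Degree bounds]\label{lem:degree}
For each $v$, the coordinates $x_i(v)$ are polynomials in $\theta$ of degree at most $\tau$, and $\sigma(v)$ is a polynomial of degree at most $2\tau$. For CNOT processes and CNOT tests, $\sigma(v)$ can be taken to have degree at most $\tau$. For fixed $\tau$, these polynomials can be computed from $E$ and $v$ in polynomial time.
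\end{lemma}

\begin{proof}
Apply \eqref{eq:conj} for $D_\tau,C_\tau,\dots,C_1,D_0$ in turn, treating $\theta$ as a vector of indeterminates. We claim that after $i$ unknown unitaries, $u$ has degree at most $i$ and $\sigma$ has degree at most $2i$. A known unitary preserves both bounds. The next unknown unitary raises the degree of $u$ to at most $i+1$, and adds a term of degree at most $2i+1$ to $\sigma$. This proves the claim. Polynomials of constant degree can be expanded in polynomial time.

A circuit of CNOT and $X$ gates conjugates $Z^z$ to $(-1)^{\ip{\delta}{z}}Z^{Bz}$, for some vector $\delta$ and matrix $B$. In the CNOT case, let $\theta$ list these pairs $(\delta,B)$. After $i$ unknown unitaries, both $z$ and $\sigma$ have degree at most $i$. The Hadamard layer is conjugated last, and it turns some factors $Z$ into $X$ without changing the sign.
\end{proof}

Now evaluate at the true $\theta$. The map $g$ is a homomorphism, so $x$ is linear in $v$. Let $\cK=\ker x$. For $v'\in\cK$, the operator $g(v')$ is diagonal and Hermitian. Hence $a(v')=0$ and $g(v')\ket{0^m}=(-1)^{\sigma(v')}\ket{0^m}$. Applying $g(v)$ to this identity gives
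\begin{equation}\label{eq:shift}
x(v+v')=x(v),\qquad\sigma(v+v')=\sigma(v)+\sigma(v')\qquad(v\in\F^k,\ v'\in\cK).
\end{equation}
In particular, $\sigma$ is linear on $\cK$. Let $\cK^+\subseteq\cK$ be its kernel, which has index one or two. Define
\[
\ell=\codim\cK+\codim\cK^+,
\]
with codimensions taken in $\F^k$. The accepting projector is $2^{-k}\sum_vZ^v$, so
\begin{equation}\label{eq:value}
f_{\cN}(E)=2^{-k}\sum_{v\in\cK}(-1)^{\sigma(v)}=
\begin{cases}2^{-\ell/2}&\text{if $\ell$ is even},\\0&\text{if $\ell$ is odd}.\end{cases}
\end{equation}

For $I\subseteq[k]$, let $\F^I$ be the space of vectors supported on $I$. For $j\ge0$, $|I|=j+1$ and $J\subseteq[m]$, define the following polynomials in $\theta$, which we say have \emph{order} $j$:
\begin{equation}
\Delta_{I,J}=\sum_{v\in\F^I}\prod_{i\in J}x_i(v)\quad(|J|=j+1),\qquad
H_{I,J}=\sum_{v\in\F^I}\sigma(v)\prod_{i\in J}x_i(v)\quad(|J|=j).
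\end{equation}

\begin{lemma}[Equations for the level]\label{lem:levels}
We have $\ell\le2j+1$ if and only if all $\Delta_{I,J}$ of order $j$ vanish at $\theta$. We have $\ell\le2j$ if and only if all $\Delta_{I,J}$ and all $H_{I,J}$ of order $j$ vanish at $\theta$.
\end{lemma}

\begin{proof}
The two inequalities are equivalent to $\codim\cK\le j$ and $\codim\cK^+\le j$, respectively.

Suppose that $\codim\cK\le j$. Then every $\F^I$ contains a nonzero $v'\in\cK$. By \eqref{eq:shift}, the terms $v$ and $v+v'$ of $\Delta_{I,J}$ cancel. If $\codim\cK^+\le j$, we can take $v'\in\cK^+$, and the terms of $H_{I,J}$ cancel as well.

Conversely, suppose that $\codim\cK>j$. Then the matrix of $x$ has a nonsingular submatrix of size $j+1$, with columns $I$ and rows $J$. Exactly one $v$ contributes to $\Delta_{I,J}$, so $\Delta_{I,J}=1$.

The remaining case is $\codim\cK=j$ and $\codim\cK^+=j+1$. Choose $I$ with $\F^I\oplus\cK^+=\F^k$. Then $x$ has rank $j$ on $\F^I$, and its kernel there is $\{0,v'\}$ with $\sigma(v')=1$. Choose $J$ of size $j$ so that the forms $x_i$, $i\in J$, are independent on $\F^I$. They all equal one at exactly two points, $v_0$ and $v_0+v'$. By \eqref{eq:shift}, $H_{I,J}=\sigma(v_0)+\sigma(v_0+v')=1$.
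\end{proof}

\begin{theorem}[Mistake bounds for Clifford and CNOT processes]\label{thm:upper}
Fix $\tau,r\ge1$ and $\varepsilon<1/2$, and let $\nu=\lceil\log(1/\varepsilon)\rceil$.
\begin{enumerate}
\item Under stabilizer tests, $\tau$-step Clifford processes have an efficient deterministic learner with mistake bound $O(n^{2\tau(\nu+1)})$.
\item Under CNOT tests with $k\le r$, $\tau$-step CNOT processes have an efficient deterministic learner with mistake bound $O(n^{2\tau r})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, we apply Lemma~\ref{lem:closure} with $\Lambda=2\nu-1$ and level $\min\{\ell,\Lambda\}$. For $\ell<\Lambda$, let $p_\ell$ be the value in \eqref{eq:value}. For $\ell\ge\Lambda$ we have $0\le f_{\cN}(E)\le2^{-\nu}\le\varepsilon$, so we can take $p_\Lambda=\varepsilon/2$.

For $j<\Lambda$, let $V_j(E)$ be spanned by the polynomials that characterize $\ell\le j$ in Lemma~\ref{lem:levels}. There are polynomially many, and each is a sum of constantly many products. Their order is at most $\nu-1$, so by Lemma~\ref{lem:degree} their degree is at most $\tau(\nu+1)$. The multilinear polynomials of at most this degree in $O(n^2)$ variables form a space of dimension $d=O(n^{2\tau(\nu+1)})$. Let $S_j(\cN)$ be the subspace of those that vanish at $\theta$. All conditions of Lemma~\ref{lem:closure} now hold.

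For part 2, we always have $\ell\le2r$. Take $\Lambda=2r$, with every $p_\ell$ given by \eqref{eq:value}. Only orders up to $r-1$ occur. By the CNOT case of Lemma~\ref{lem:degree}, all the polynomials have degree at most $\tau r$. Hence $d=O(n^{2\tau r})$.
\end{proof}

\subsection{Mistake bound for sparse Pauli channels}

The same lemma shows that the hard channels for Theorem~\ref{thm:B} must have more Pauli errors as the exponent to be ruled out grows.

\begin{proposition}[Sparse Pauli channels]
Fix $K$ and $\varepsilon$. Under eigenvalue tests, Pauli channels with at most $K$ nonzero error rates have an efficient learner with mistake bound $O(n^K)$. The support need not be known.
\end{proposition}

\begin{proof}
The passing probability is the total rate of the errors that commute with $P$. It is a function of at most $K$ linear forms in the label of $P$. Put $\ell=\lfloor f_{\cN}(E)/\varepsilon\rfloor$, $\Lambda=\lfloor1/\varepsilon\rfloor$ and $p_\ell=\min\{1,(\ell+\frac12)\varepsilon\}$. The indicator of $\ell>j$ is then a polynomial of degree at most $K$ in the label. Let $S_j(\cN)$ be the orthogonal complement of its coefficient vector. Let $V_j(E)$ be spanned by the vector of all multilinear monomials of degree at most $K$, evaluated at the label. Lemma~\ref{lem:closure} applies with $d=O(n^K)$.
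\end{proof}

\section{Computational complexity lower bounds}

\subsection{From robust decoders to mistake lower bounds}

\begin{definition}[Robust decoder]
A class of processes and tests has an \emph{$h$-robust decoder} with rational values $q_0,q_1$ if there is a constant $w$ such that, for every $L\ge2$, the following objects exist.
\begin{enumerate}
\item For each $s\in\F^L$ with $s_L=1$, there is a process $\cN_s$ in the class on $n=n(L)=\Theta(L)$ qubits.
\item For each $c=(c_1,\dots,c_w)\in(\F^L)^w$, there is a test $E_c$ in the class, computable from $c$ in polynomial time.
\end{enumerate}
We require, for $\beta\in\{0,1\}$, that $f_{\cN_s}(E_c)=q_\beta$ whenever the string
\[
y=(\ip{c_1}{s},\dots,\ip{c_w}{s})
\]
differs from $(\beta,\dots,\beta)$ in fewer than $h$ positions.
\end{definition}

\begin{lemma}[Reduction from LPN]\label{lem:reduction}
Suppose that a class has an $h$-robust decoder with $|q_0-q_1|>2\varepsilon$. Under $\LPN_\gamma$, it has no efficient learner with mistake bound $O(n^\alpha)$ for $\alpha<\gamma h$, even with exact feedback.
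\end{lemma}

\begin{proof}
Suppose that such a learner exists. Put $L=\lambda+1$ and $T=\lceil\lambda^{\alpha'}\rceil$, where $\alpha'$ is rational and $\max\{\alpha,0\}<\alpha'<\gamma h$.

The distinguisher plays $T$ rounds against the learner. In round $t$, it draws a fair bit $\beta_t$ and $w$ fresh samples $(a_j,o_j)$, and sets $c_j=(a_j,o_j+\beta_t)$. It presents $E_c$ and gives feedback $q_{\beta_t}$. It answers ``LPN'' if the learner stays within its time bound and makes fewer than $T/4$ mistakes. This takes polynomial time.

Suppose first that the samples are LPN samples, and put $s=(s',1)$. Then $\ip{c_j}{s}=\beta_t+e_j$. The probability that some round has at least $h$ nonzero noise bits is at most
\[
T\binom wh\lambda^{-\gamma h}=o(1).
\]
Outside this event, all feedback is exact for $\cN_s$. The sequence does not depend on the learner's coins. With probability at least $2/3-o(1)$, the learner therefore makes $O(\lambda^\alpha)<T/4$ mistakes.

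Suppose instead that the samples are uniform. Given the past, the current test and the learner's coins, $\beta_t$ is then a fair bit. No prediction is within $\varepsilon$ of both $q_0$ and $q_1$. Each round is thus a mistake with conditional probability at least $1/2$. By Azuma's inequality, the distinguisher answers ``LPN'' with probability $o(1)$. Its advantage is at least $2/3-o(1)$, which contradicts $\LPN_\gamma$.
\end{proof}

\begin{remark}[Quantum learners and PAC learning]
The proof covers quantum learners if $\LPN_\gamma$ is assumed against quantum algorithms. It also covers PAC learning. Conditioned on $s$ and on every round having fewer than $h$ nonzero noise bits, the tests are i.i.d.\ and exactly labelled. Suppose that an efficient algorithm used $O(n^\alpha)$ examples to predict a fresh label within $\varepsilon$, with overall probability $9/10$. It would succeed with probability $9/10-o(1)$ on LPN samples and at most $1/2$ on uniform samples, again contradicting $\LPN_\gamma$.
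\end{remark}

\subsection{Lower bound for Clifford processes}

\begin{theorem}[Lower bound for CNOT processes]\label{thm:lower}
Fix $\tau,r\ge1$ and $\varepsilon<2^{-r-1}$, and assume $\LPN_\gamma$. Under CNOT tests with $k=r$, no efficient learner of $\tau$-step CNOT processes has mistake bound $O(n^\alpha)$ with $\alpha<2\gamma\tau r$. This holds even if feedback is exact and $C_1=\dots=C_\tau$ is a circuit of $O(n)$ CNOT gates.
\end{theorem}

\begin{proof}
Put $h=2\tau r$. By Lemma~\ref{lem:reduction}, it suffices to construct an $h$-robust decoder with $q_0=0$ and $q_1=2^{-r}$.

\emph{The process.} There are $r$ groups of $h$ blocks. Each block has two registers of $L$ qubits, so $n=2Lrh$. At every step, the process applies the map
\begin{equation}
\ket{x}\ket{x'}\longmapsto\ket{x}\ket{x'+\ip{x}{s}\,s}
\end{equation}
to every block. Since $s_L=1$, this takes at most $3L$ CNOT gates per block: accumulate $\ip{x}{s}$ in the last qubit of the first register, add it to the second register on the support of $s$, and undo the accumulation.

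\emph{The test.} Each block is assigned its own $2\tau$ vectors $c_1,c_1',\dots,c_\tau,c_\tau'\in\F^L$, so $w=h^2$. Each block also has reference qubits $z_0,\dots,z_\tau$. The qubit $z_0$ starts in $\ket+$, and all other qubits start in $\ket0$. Every later gate permutes the computational basis. We may therefore treat the bits $z_0$ of the blocks as independent fair coins.

Before step $t$, the test swaps fresh zero qubits into both registers, and writes $z_{t-1}c_t$ into the first. After the step, the second register holds $z_{t-1}\ip{c_t}{s}\,s$. The test adds the inner product of this register with $c_t'$ to $z_t$. These operations use only CNOT gates and do not depend on $s$. At the end,
\begin{equation}\label{eq:chain}
z_\tau=z_0\prod_{t=1}^\tau\ip{c_t}{s}\ip{c_t'}{s}.
\end{equation}
For each group, the test computes the parity of the bits $z_\tau$ of its blocks into an output qubit. It accepts if all $r$ outputs equal one. Swaps and $X$ gates bring this into the standard form with $k=r$.

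\emph{Robustness.} Call a block \emph{live} if all of its $2\tau$ inner products equal one. By \eqref{eq:chain}, a group outputs a fair bit if it has a live block, and zero otherwise. (This is Razborov's random parity for detecting a disjunction~\cite{Raz}.) Different groups are independent. The passing probability is therefore $2^{-r}$ if every group has a live block, and zero otherwise.

If fewer than $h$ inner products are zero, then no group can lose all of its $h$ blocks, and the probability is $2^{-r}$. If fewer than $h=2\tau r$ inner products are one, then fewer than $r$ blocks are live, and the probability is zero.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:A}, \ref{thm:D} and~\ref{thm:E}]
Every $\alpha<2\tau r$ satisfies $\alpha<2\gamma\tau r$ for some $\gamma\in(0,1)$. Theorem~\ref{thm:E} thus follows from Theorem~\ref{thm:lower} and part 2 of Theorem~\ref{thm:upper}.

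Now let $\varepsilon<1/4$, $\nu=\lceil\log(1/\varepsilon)\rceil$ and $r=\nu-2$. Then $r\ge1$ and $\varepsilon<2^{-r-1}$. Theorem~\ref{thm:lower} excludes every exponent below $2\tau(\nu-2)$, which is at least $2\tau\log(1/\varepsilon)-4\tau$. Part 1 of Theorem~\ref{thm:upper} achieves the exponent $2\tau(\nu+1)$, which is less than $2\tau\log(1/\varepsilon)+4\tau$. This proves Theorem~\ref{thm:D}, and Theorem~\ref{thm:A} is the case $\tau=1$.
\end{proof}

\begin{remark}[One noise rate]
By Theorem~\ref{thm:lower}, $\LPN_\gamma$ for a single $\gamma$ already excludes a learner of Clifford circuits under stabilizer tests with $\mathrm{poly}(n,1/\varepsilon)$ mistakes and polynomial time per round. Hardness for all $\gamma<1$ is needed only for the sharp coefficient of $\log(1/\varepsilon)$.
\end{remark}

\subsection{Lower bound for Pauli channels}

For a real function $F(y)=\sum_{\xi\in\F^w}\widehat F(\xi)(-1)^{\ip{\xi}{y}}$ on $\F^w$, put $\|F\|=\sum_\xi|\widehat F(\xi)|$. This norm is submultiplicative and bounds $\max_y|F(y)|$. We write $|y|$ for the Hamming weight.

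\begin{lemma}[Flat functions]\label{lem:flat}
For every $h\ge1$ and $\kappa\in(0,1)$, there are $w$ and $F:\F^w\to\mathbb R$ such that $\kappa\|F\|<1$, $F(y)=1$ for $|y|<h$, and $F(y)=-1$ for $|y|>w-h$.
\end{lemma}

\begin{proof}
Let $w>2h$ and
\[
\mu(y)=\frac1w\sum_{i=1}^w(-1)^{y_i}=1-\frac{2|y|}{w},
\]
so that $\|\mu\|=1$. Put $\mu_j=1-2j/w$. Let $R$ be the polynomial of degree less than $h$ with
\[
R(\mu_j^{2w})=\mu_j^{-1}-1\qquad(0\le j<h).
\]
Define $F=\mu\cdot\big(1+R(\mu^{2w})\big)$. For $j<h$, this function equals $1$ when $\mu=\mu_j$ and $-1$ when $\mu=-\mu_j$, as required.

By submultiplicativity, $\|F\|$ is at most one plus the sum of the absolute values of the coefficients of $R$. Let $w\to\infty$ with $h$ fixed. The interpolation nodes tend to the distinct numbers $e^{-4j}$, so the inverse Vandermonde matrix stays bounded. The prescribed values tend to zero, and hence so do the coefficients of $R$. Thus $\kappa\|F\|<1$ for large $w$.
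\end{proof}

The next statement implies Theorem~\ref{thm:B}.

\begin{theorem}[Lower bound for Pauli channels]
Fix $\varepsilon<1/2$ and assume $\LPN_\gamma$. For every $\alpha$, there is a constant $K$ such that Pauli channels with at most $K$ nonzero error rates have no efficient learner with mistake bound $O(n^\alpha)$ under eigenvalue tests. This holds even if feedback is exact, all errors are bit flips, and every test prepares $\ket{0^n}$ and measures a parity.
\end{theorem}

\begin{proof}
Choose an integer $h\ge1$ with $\gamma h>\alpha$, and a rational $\kappa\in(2\varepsilon,1)$. Take $w$ and $F$ from Lemma~\ref{lem:flat}.

Define a distribution on pairs $(\xi_0,\xi)\in\F\times\F^w$ as follows. For each $\xi$, place mass $\kappa|\widehat F(\xi)|$ on the pair for which $(-1)^{\xi_0}$ is the sign of $\widehat F(\xi)$. Split the remaining mass equally between $(0,0)$ and $(1,0)$. Then
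\[
\mathbb E\,(-1)^{\xi_0+\ip{\xi}{y}}=\kappa F(y).
\]
The channel $\cN_s$ acts on $n=wL+1$ qubits. It samples $(\xi_0,\xi)$ and applies $X^{\xi_0}\otimes X^{\xi_1s}\otimes\dots\otimes X^{\xi_ws}$. It has at most $K=2^{w+1}$ nonzero error rates.

The test $E_c$ prepares $\ket{0^n}$, measures $Z\otimes Z^{c_1}\otimes\dots\otimes Z^{c_w}$, and accepts the outcome $+1$. With $y_j=\ip{c_j}{s}$, its passing probability is $(1+\kappa F(y))/2$. This is an $h$-robust decoder with values $(1\pm\kappa)/2$, and Lemma~\ref{lem:reduction} applies.
\end{proof}

\subsection{Lower bound for one layer of single-qubit gates}

We finish with the formal version of Theorem~\ref{thm:C}. The proof uses the standard expansion of a diagonal phase into parities (see, e.g., Ref.~\cite{AMM}), with the parities computed by the test.

\begin{theorem}[Lower bound for phase gates]
Fix $\varepsilon<1/2$ and assume $\LPN_\gamma$. Under stabilizer tests, the unitaries $\bigotimes_{i=1}^n\mathrm{diag}(1,e^{\I\vartheta_i})$ have no efficient learner with mistake bound $O(n^\alpha)$, for any $\alpha$. This holds even if feedback is exact and every test prepares an $n$-qubit stabilizer state and projects onto the same state.
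\end{theorem}

\begin{proof}
Choose an integer $h\ge1$ with $\gamma h>\alpha$, and a rational $\kappa\in(0,1)$ with $\kappa^2>2\varepsilon$. Take $w$ and $F$ from Lemma~\ref{lem:flat}, and put $G=\kappa(1+F)/2$. Since $\|F\|\ge1$, we have $\|G\|\le\kappa\|F\|<1$.

\emph{Writing $G$ as an average of phases.} Because $\|G\|<1$, for a large constant $l$ there is a map $\xi:\F^{l-1}\to\F^w$ that takes each value $\eta$ on a fraction $\omega_\eta>|\widehat G(\eta)|$ of its domain. Extend it to $z\in\F^l$ by ignoring the last bit, and define
\[
\phi(z)=(-1)^{z_l}\arccos\big(\widehat G(\xi(z))/\omega_{\xi(z)}\big).
\]
Averaging first over $z_l$ gives
\begin{equation}\label{eq:avg}
G(y)=2^{-l}\sum_{z\in\F^l}e^{\I\phi(z)}(-1)^{\ip{\xi(z)}{y}}.
\end{equation}
Let $\mathcal A$ be the set of affine functions $\F^l\to\F$, viewed as real functions with values $0$ and $1$. It contains the constant $1$, and $(-1)^u=1-2u$ for $u\in\mathcal A$. Hence $\mathcal A$ spans all real functions on $\F^l$. Choose real coefficients with
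\[
\phi(z)=\sum_{u\in\mathcal A}\phi_u\,u(z),\qquad\xi_j(z)=\sum_{u\in\mathcal A}\xi_{j,u}\,u(z)\quad(j\in[w]).
\]

\emph{The process.} The qubits are labelled by $u\in\mathcal A$ and by $(j,i,u)\in[w]\times[L]\times\mathcal A$, so $n=\Theta(L)$. The unitary $U_s$ applies a phase gate with angle $\phi_u$ to qubit $u$, and one with angle $\pi\xi_{j,u}s_i$ to qubit $(j,i,u)$.

\emph{The test.} Let $B_c(z)$ be the string with bit $u(z)$ on qubit $u$ and bit $c_{j,i}\,u(z)$ on qubit $(j,i,u)$. The map $B_c$ is affine and injective. Therefore
\[
\ket{\psi_c}=2^{-l/2}\sum_{z\in\F^l}\ket{B_c(z)}
\]
is a stabilizer state, and a circuit for it can be computed from $c$ in polynomial time. The test prepares $\ket{\psi_c}$ and projects onto it.

\emph{Robustness.} The phase that $U_s$ gives to $\ket{B_c(z)}$ is
\[
\phi(z)+\pi\sum_{j=1}^w\xi_j(z)\sum_{i=1}^Lc_{j,i}s_i\ \equiv\ \phi(z)+\pi\sum_{j=1}^w\xi_j(z)y_j\pmod{2\pi},
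\]
where $y_j=\ip{c_j}{s}$. By \eqref{eq:avg}, $\bra{\psi_c}U_s\ket{\psi_c}=G(y)$, so the passing probability is $G(y)^2$. It equals $\kappa^2$ for $|y|<h$ and zero for $|y|>w-h$. This is an $h$-robust decoder, and Lemma~\ref{lem:reduction} completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Lit88} N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning} 2, 1988.
\bibitem{ACH+} S. Aaronson, X. Chen, E. Hazan, S. Kale, A. Nayak. Online learning of quantum states. NeurIPS 2018.
\bibitem{RCEK} A. Raza, M. C. Caro, J. Eisert, S. Khatri. Online learning of quantum processes. arXiv:2406.04250.
\bibitem{BGG+} A. Bansal, I. George, S. Ghosh, J. Sikora, A. Zheng. Online learning of a panoply of quantum objects. arXiv:2406.04245.
\bibitem{BL} A. Bansal, J. Liu. Online learning of quantum states under structure. arXiv:2608.05740.
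\bibitem{Wang} Y. Wang. Sequential capacity of quantum processes with finite memory. arXiv:2610.02068.
\bibitem{Low} R. A. Low. Learning and testing algorithms for the Clifford group. arXiv:0907.2833.
\bibitem{Roc} A. Rocchetto. Stabiliser states are efficiently PAC-learnable. arXiv:1705.00345.
\bibitem{GL} A. Gollakota, D. Liang. On the hardness of PAC-learning stabilizer states with noise. arXiv:2102.05174.
\bibitem{Liang} D. Liang. Clifford circuits can be properly PAC learned if and only if $\mathsf{RP}=\mathsf{NP}$. arXiv:2204.06638.
\bibitem{SZB} M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS 2021.
\bibitem{LHY} Z.-S. Li, E. He, Y. Yang. The computational cost of learning quantum processes. arXiv:2612.22786.
\bibitem{DGR} S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. \emph{SIAM J. Comput.} 29, 1999.
\bibitem{Ser} R. A. Servedio. Computational sample complexity and attribute-efficient learning. \emph{J. Comput. Syst. Sci.} 60, 2000.
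\bibitem{DLS} A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NeurIPS 2013.
\bibitem{CDV} A. Chen, A. De, A. Vijayaraghavan. Learning a mixture of two subspaces over finite fields. arXiv:2010.02841.
\bibitem{AG} S. Arora, R. Ge. New algorithms for learning in presence of errors. ICALP 2011.
\bibitem{HSW} D. Helmbold, R. Sloan, M. K. Warmuth. Learning nested differences of intersection-closed concept classes. \emph{Machine Learning} 5, 1990.
\bibitem{KV} M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. \emph{J. ACM} 41, 1994.
\bibitem{KS} A. R. Klivans, A. A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. \emph{J. Comput. Syst. Sci.} 75, 2009.
\bibitem{GRS} H. Gilbert, M. J. B. Robshaw, Y. Seurin. How to encrypt with the LPN problem. ICALP 2008.
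\bibitem{Ale} M. Alekhnovich. More on average case vs approximation complexity. FOCS 2003.
\bibitem{AGN+} D. Aggarwal, R. Gupta, H. H. Nguyen, K. Z. Tan, P. N. Vasudevan. Towards worst-case hardness for low-noise LPN. arXiv:2606.05834.
\bibitem{DD} J. Dehaene, B. De Moor. Clifford group, stabilizer states, and linear and quadratic operations over GF(2). \emph{Phys. Rev. A} 68, 042318, 2003.
\bibitem{Raz} A. A. Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. \emph{Math. Notes} 41, 1987.
\bibitem{AMM} M. Amy, D. Maslov, M. Mosca. Polynomial-time T-depth optimization of Clifford+T circuits via matroid partitioning. \emph{IEEE Trans. CAD} 33, 2014.
\end{thebibliography}

\end{document}
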